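# The Entropic Zero-Complexity Line of Full-RSB Spherical Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the TAP solutions of given free energy $f$ and entropy $s$ in a typical sample of a spherical spin glass with full replica symmetry breaking (FRSB). The field is zero, the temperature is below the critical one, and the mixture $\xi$ is a polynomial with a two-spin term, a higher term and concave $1/\sqrt{\xi''}$. Such models are not chaotic in temperature. We prove that their entropic zero-complexity line exists nevertheless, and that it is not a parabola. For solutions obeying Plefka's condition, the quenched complexity near equilibrium is, to leading order,
$$\Sigma(f,s)\simeq\beta x\,(f-f_{eq})-\tfrac13(4-3x)\sqrt{2(1-x)}\;(s_{eq}-s)^{3/2},$$
where $x$ is the Parisi breaking point. Strict local minima attain this rate where it is positive, and there are no solutions where it is negative. At zero temperature, for the same mixtures, we obtain a sharp form of marginal stability: the deepest minimum with a small Hessian gap $\eta$ lies an explicit constant times $\eta^{3/2}$ above the ground state.

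## 1. Introduction

When the temperature of a mean-field spin glass is changed, the free energy of each TAP state moves at a rate set by its entropy. States with different entropies therefore cross. Rizzo and Yoshino [1] described this through the generalized complexity $\Sigma(f,s)$ and its zero-complexity line, which bounds the region where states exist. In spherical models with one-step symmetry breaking they found two behaviors. For a mixture, the line is a parabola near equilibrium, and the result is extensive level crossing and chaos. For a pure $p$-spin model, the whole region collapses onto a curve and there is no chaos.

The FRSB spherical model [2] is a mixture, yet it has no chaos in temperature [3, 4]. Whether it has an entropic zero-complexity line was left open in [1]. We ask what *shape* such a line could have, given that it must not produce a level-crossing contribution to the specific heat.

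The answer is a third behavior. The line exists, lies entirely on the side $s\le s_{eq}$, and leaves the equilibrium point with exponent $3/2$. Its amplitude depends on the model only through $\beta$ and $x$. The reason is that the equilibrium states are marginal. A state with lower entropy has a gap in its Hessian, and we show that a gap $\eta$ costs a definite multiple of $\eta^{3/2}$ in quenched complexity.

The closest earlier work is that of Kent-Dobias and Kurchan [5]. They derived replica equations for the complexity at fixed energy and stability, studied them numerically for a $2+4$ model, and predicted that stable minima disappear at the ground state. Sellke [6] proved that near-ground states of FRSB spherical models are marginal, without a rate. The published rigorous counts of critical points that we know of are annealed [7] or concern pure and one-step models [8–10]. For Ising spins, see the recent Kac–Rice analysis [11] and replica computation [12]. To our knowledge, neither the exponent nor the constant found here has been stated before.

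The proof borrows several ideas. The layer-by-layer construction and the truncated second moment follow Subag [4] and Huang and Sellke [10]. The first half of our construction is a form of incremental message passing [13], analyzed by Bolthausen's conditioning [14]. The passage from subexponentially small to high probability is Frieze's argument [15]. The main new steps are a first-moment bound over ancestors attached to a given state, and the control of the full Hessian to the accuracy that a vanishing gap requires.

Section 2 recalls the model and states the results. Section 3 proves the upper bound, and Section 4 constructs the states that attain it. We close with a discussion. Two Kac–Rice computations are given in the appendices.

## 2. Marginal States and the Entropic Complexity

Configurations lie on the unit sphere of $\mathbb R^N$. We write $H$ for $-\beta$ times the energy per spin:
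$$H(y)=N^{-1/2}\sum_{p\ge2}\gamma_p\langle G_p,y^{\otimes p}\rangle,\qquad \mathbb E H(y)H(y')=\frac{\xi(y\cdot y')}{N},\qquad \xi(t)=\sum_p\gamma_p^2t^p .$$
The $G_p$ are independent standard Gaussian tensors. Put
$$\rho=\sqrt{\xi''},\qquad \zeta=-(1/\rho)'=\rho'/\rho^2,\qquad E_*(q)=\int_0^q\rho .$$
Throughout the paper we assume:

**(F)** $\xi$ is a polynomial, $\gamma_2>0$, $\gamma_p>0$ for some $p\geq 3$, and $1/\rho$ is concave on $[0,1]$.

An example is $\xi=\beta^2(t^2+\gamma t^4)/2$ with $0<\gamma\le1/12$. Under (F), $\zeta$ is nondecreasing and positive on $(0,1]$, and $\rho\rho''\ge2\rho'^2$. It is known that $\max_{|y|^2=q}H\to E_*(q)$ in probability for every $q\le1$ ([16]; see also [10, Lemma 2.11]).

For a magnetization $m$ with $q=|m|^2<1$, the TAP free energy and entropy are
$$-\beta f(m)=H(m)+\tfrac12\log(1-q)+\tfrac12R(q),\qquad s(m)=\tfrac12\log(1-q)-\tfrac12R(q),$$
where $R(q)=\xi(1)-\xi(q)-(1-q)\xi'(q)$. The TAP equations read
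$$\nabla H(m)=\big(2\rho(q)+\eta(q)\big)m,\qquad \eta(q)=\frac{\lambda(q)^2}{1-q},\qquad \lambda(q)=1-(1-q)\rho(q).\tag{1}$$

The low-temperature phase is $\rho(0)>1$. There the concave function $1/\rho-(1-q)$ has exactly one zero $q_{EA}\in(0,1)$, and its slope at that zero is positive. Hence the breaking point $x=\zeta(q_{EA})$ lies in $(0,1)$. Plefka's condition $\lambda\ge0$ means $q\ge q_{EA}$.

By the Crisanti–Sommers formula [17], the equilibrium free energy $f_{eq}$ is the value of $f$ at $q=q_{EA}$, $H=E_*(q_{EA})$. Let $s_{eq}$ be the entropy at $q_{EA}$. Since
$$\frac{ds}{dq}=-\frac{\lambda(2-\lambda)}{2(1-q)},\tag{2}$$
every solution has $s\le s_{eq}$, and $s$ determines $q$ in the Plefka region.

Let $\mathcal N_\theta(f,s)$ be the number of solutions that obey Plefka's condition and have free energy and entropy within $\theta$ of $(f,s)$. We use two quenched complexities:

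- $\Sigma^+(f,s)$ is the infimum of the $c$ such that, for some $\theta>0$, $\mathcal N_\theta\le e^{cN}$ with high probability.
- $\Sigma^-(f,s)$ is the supremum of the $c$ such that, for every $\theta>0$, with high probability at least $e^{cN}$ of these solutions are nondegenerate local minima of the TAP free energy.

"With high probability" means with probability tending to one as $N\to\infty$. Thus $\Sigma^-\le\Sigma^+$, and $\Sigma^+=-\infty$ means that a small enough window is empty.

**Theorem 1.** *Assume (F) and $\xi''(0)>1$, and let $A=\frac13(4-3x)\sqrt{2(1-x)}$. Fix $a\in\mathbb R$ and set $s=s_{eq}-\Delta$, $\ \beta(f-f_{eq})=a\Delta^{3/2}$.*

1. *If $xa<A$, then $\Sigma^+(f,s)=-\infty$ for all small $\Delta>0$.*
2. *If $xa>A$, then $\Sigma^\pm(f,s)=(xa-A+o(1))\Delta^{3/2}$ as $\Delta\downarrow0$.*

*In particular the zero-complexity line $f_0(s)=\inf\{f:\Sigma^+(f,s)>-\infty\}$ satisfies*
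$$f_0(s)-f_{eq}\sim\frac{A}{\beta x}\,(s_{eq}-s)^{3/2}\qquad(s\uparrow s_{eq}).$$

The second result concerns the energy landscape itself. Label a critical point of $H$ on the sphere $|m|^2=q$ by its deficit $\epsilon$ and its stability $\eta$:
$$H(m)=E_*(q)-\epsilon,\qquad\nabla H(m)=(2\rho(q)+\eta)m .$$
Define $\Sigma^\pm(\epsilon,\eta)$ as above. In $\Sigma^-$ we now count only local maxima whose spherical Hessian is at most $-(\eta-\theta)$. Let
$$J(u)=\int_2^{2+u}\Big(1-\tfrac12\big(t-\sqrt{t^2-4}\big)\Big)dt,\qquad J(u)\sim\tfrac23u^{3/2}\quad(u\downarrow0).$$

**Theorem 2.** *Assume (F) and fix $q\in(0,1]$.*

1. *For all $\epsilon$ and all $\eta>0$, $\ \Sigma^+(\epsilon,\eta)\le\zeta(q)\epsilon-J(\eta/\rho(q))$. If the right side is negative, then $\Sigma^+=-\infty$.*
2. *If $\Gamma=\zeta(q)a-\frac23\rho(q)^{-3/2}>0$, then $\Sigma^\pm(a\eta^{3/2},\eta)=(\Gamma+o(1))\eta^{3/2}$ as $\eta\downarrow0$.*

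With high probability, the top of the bulk spectrum of the spherical Hessian is $-\eta+o(1)$ at all critical points simultaneously [6, Lemma 1.11]. Theorem 2 therefore locates the best gapped state. On the unit sphere, taking $N\to\infty$ and then $\eta\downarrow0$, the highest local maximum with Hessian gap at least $\eta$ has deficit
$$\epsilon\sim\frac{4\,\xi''(1)^{3/4}}{3\,\xi'''(1)}\;\eta^{3/2}.$$

## 3. The Cost of Stability

The first two subsections do not use concavity. They apply to any polynomial mixture with a two-spin term, in dimension $N-O(1)$.

### A first-moment bound

Let $\mathcal G$ be the event that $H$ and its first three derivatives are bounded by a large constant on the ball of radius 2. It fails with exponentially small probability. This remains true after a linear conditioning with bounded conditional mean [10, Proposition 2.12].

Let $\Phi_q(\mu)$ be the mean of $\log|\mu-t|$ under the semicircle law of radius $2\rho(q)$. Then
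$$\Phi_q(\mu)=\log\rho(q)+\frac\mu{\rho(q)}-\frac32-J\Big(\frac{\mu}{\rho(q)}-2\Big)\qquad(\mu\ge2\rho(q)).\tag{3}$$

Consider tuples $(y_1,\dots,y_k)$ whose Gram matrix $Q$ lies in a compact set of positive definite matrices. Each $y_j$ is required to be critical for $H$ on a sphere obtained by fixing $|y_j|^2$ and some of the products $y_j\cdot y_l$, $l>j$. The fixed values may depend smoothly on the overlaps of the later points. We also allow $y_k$ to be a TAP solution instead. Let $\mu_j$ be the coefficient of $y_j$ in $\nabla H(y_j)$.

**Lemma 3.** *Suppose that the components of these equations along the span of the tuple have a nondegenerate Gaussian law. Let $\ell$ be a linear combination of values and derivatives of $H$ within the span, with coefficients continuous in $Q$. On $\mathcal G$, the expected number of tuples obeying given closed constraints on $Q$ and on these values and derivatives is at most $e^{N(\sup\Psi+o(1))}$, where*
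$$\Psi=\frac k2+\frac12\log\frac{\det Q}{\det\xi'(Q)}+\sum_j\Phi_{Q_{jj}}(\mu_j)-\ell+\frac N2\operatorname{Var}\ell .$$
*Here $\xi'$ acts entrywise and the supremum is over the constraints. If $y_j$ must be a maximum on its sphere, we may also impose $\mu_j\ge2\rho(Q_{jj})$.*

The proof is in Appendix A.

### Levels

A *level* is a segment $m_t$, $t\in I=[t_0,t_1]$, run at constant speed, with $|m_{t_0}|^2=m_{t_0}\cdot m_{t_1}=t_0$ and $|m_{t_1}|^2=t_1$. For an affine function $D$ on $I$ define
$$\ell_{I,D}=\int_ID\,\frac{d^2}{dt^2}H(m_t)\,dt=-D'\,\big[H(m_t)\big]_{t_0}^{t_1}+\big[D\,\dot m_t\cdot\nabla H(m_t)\big]_{t_0}^{t_1}.\tag{4}$$
With $Y(t)=y\cdot m_t$ we have
$$N\operatorname{Cov}(H(y),\ell_{I,D})=\int_ID\,\xi''(Y)\,Y'^2\,dt.\tag{5}$$
It follows that different levels of a tree with orthogonal increments give independent functionals.

For $D>0$ put
$$X=D(t_0)D(t_1)\frac{\xi'(t_1)-\xi'(t_0)}{t_1-t_0},\qquad P_I=\frac12\int_I\Big(D\xi''+\frac1D\Big),\qquad z=D(t_1)\rho(t_1).$$
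Applying (4) to (5) gives $N\operatorname{Var}\ell_{I,D}=-D'\int_ID\xi''+X+z^2$. Combining this with (3), for $\mu=(2+u)\rho(t_1)$ and $u\ge0$,
$$\frac12+\frac12\log\frac{t_1-t_0}{\xi'(t_1)-\xi'(t_0)}+\frac N2\operatorname{Var}\ell_{I,D}+\Phi_{t_1}(\mu)-D(t_1)\mu=\frac{X-1-\log X}{2}-D'P_I+B,\tag{6}$$
where
$$B=\Big(\log z+\frac{z^2}2-2z+\frac32\Big)+(1-z)u-J(u).$$
The bracket is $O(|z-1|^3)$. For $z$ near 1 we therefore have $B\le C|z-1|^3$ for all $u\ge0$.

### The upper bound

**Proposition 4.** *Fix $q\in(0,1]$, $\epsilon\in\mathbb R$ and $\eta,\nu>0$. For small $\theta>0$, with high probability, at most*
$$\exp N\big(\zeta(q)\epsilon-J(\eta/\rho(q))+\nu\big)$$
*critical points on the sphere $|m|^2=q$ have labels within $\theta$ of $(\epsilon,\eta)$. For $q<1$ and $\eta=\eta(q)$, the same bound holds for the TAP solutions with $|m|^2$ and deficit within $\theta$ of $(q,\epsilon)$.*

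*Proof.* We attach a chain of ancestors to each such point $m$. Put $\delta=|m|^2/k$, $q_j=j\delta$, $m_k=m$ and $m_0=0$. For $j=k-1,\dots,1$, let $m_j$ maximize $H$ on
$$\{y:\ |y|^2=q_j,\ \ y\cdot m_l=q_j\text{ for all }l>j\}.$$
Every point has at least one chain, so it is enough to count chains. Their increments $\tau_j=m_j-m_{j-1}$ are orthogonal. The determinants of $Q$ and $\xi'(Q)$ are $\delta^k$ and $\prod_j(\xi'(q_j)-\xi'(q_{j-1}))$.

The equations within the span say that $\nabla H(m_j)\in\operatorname{span}(m_j,\dots,m_k)$. For the two-spin part of $H$ they involve independent combinations of the strictly triangular matrix entries, in the Gram–Schmidt basis of $m_k,\dots,m_1$. The radial TAP equation adds a diagonal entry. Hence the equations are nondegenerate.

Let $D$ be the piecewise linear interpolation of $1/\rho$ at the points $q_j$, with slope $-\zeta_j$ on the $j$-th interval. By (F), $0\le\zeta_1\le\dots\le\zeta_k$. Let $\ell$ be the sum of the functionals (4) over the $k$ levels.

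For $j<k$, the vector $(\tau_j-\tau_{j+1})/\delta$ has product 1 with $m_j$ and is orthogonal to all later points. Its product with $\nabla H(m_j)$ is therefore $\mu_j$. Likewise $\tau_k\cdot\nabla H(m_k)/\delta=\mu_k$. On a chain we thus have
$$\ell=\sum_j\zeta_j\big(H(m_j)-H(m_{j-1})\big)+\sum_jD(q_j)\mu_j .$$

On each level $z=1$, $X=1+O(\delta^2)$ and $P_I=\int_I\rho+O(\delta^5)$. Write $e_j=H(m_j)-E_*(q_j)$. In (6) we may drop $B=-J\le0$ for $j<k$, which gives
$$\Psi\le-\sum_j\zeta_j(e_j-e_{j-1})-J\Big(\frac{\mu_k}{\rho(q_k)}-2\Big)+O(\delta^3).$$
The first term equals $-\zeta_ke_k+\sum_{j<k}(\zeta_{j+1}-\zeta_j)e_j$.

With high probability no point of the ball exceeds $E_*$ at its own radius by more than $\theta$. We may therefore count only chains with all $e_j\le\theta$. The first term is then at most $\zeta_k(\epsilon+2\theta)$. Take $k$ large, then $\theta$ small, and apply Markov's inequality. ∎

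## 4. Stable States near the Band Edge

**Proposition 5.** *Fix $q_*\in(0,1]$, $c_0>0$ and $a$ with $\Gamma=\zeta(q_*)a-\frac23\rho(q_*)^{-3/2}>0$. Let $\eta\downarrow0$, $q\to q_*$ with $q\le1$, and $\epsilon/\eta^{3/2}\to a$. Once these parameters are close enough to their limits, there is $r_0>0$ with the following property. For every $\theta>0$, with high probability, the sphere $|m|^2=q$ contains at least $\exp\big(N(\Gamma-o(1))\eta^{3/2}\big)$ points at mutual distance at least $r_0$, each satisfying*
$$\begin{gathered}|H(m)-E_*(q)+\epsilon|\le\theta,\qquad|\nabla H(m)-(2\rho(q)+\eta)m|\le\theta,\\ \nabla^2H(m)\preceq(2\rho(q)+\theta)I+\big(4\rho'(q)+c_0\sqrt\eta\big)mm^{\mathsf T}.\end{gathered}\tag{7}$$
*The term $o(1)$ does not depend on $\theta$.*

### One short level

Let $I=[q_0,q_0+\delta]\subset[q_*/3,1]$. Let $U_0$ be a subspace of bounded dimension containing a point $\bar m$ with $|\bar m|^2=q_0$. For $v\perp U_0$ the field
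$$K(v)=H(\bar m+v)-H(\bar m)-v\cdot\nabla H(\bar m)$$
has mixture $\psi(r)=\xi(q_0+r)-\xi(q_0)-r\xi'(q_0)$. Let $S$ be a Gaussian field independent of $K$, with covariance $(v\cdot v'/\delta)^2/N$.

Given $(\epsilon,\eta,\sigma)$, call a point $\tau$ *marked* if it is critical for $K$ on the sphere $|v|^2=\delta$ and, within $1/N$,
$$K(\tau)=\int_I\rho-\epsilon,\qquad\frac{\tau\cdot\nabla K(\tau)}\delta=2\rho(q_0+\delta)+\eta,\qquad S(\tau)=\sqrt{2\sigma}.$$

**Lemma 6.** *Let $\delta\to0$ with $\delta^3\ll\eta\ll\delta^2$, $\ \eta^{3/2}=O(\epsilon)$, $\ \epsilon\ll\delta^3$ and $0\le\sigma\ll\epsilon$. The following hold uniformly in $q_0$.*

1. *The mean number of marked points is $e^{N\Sigma_I+o(N)}$, where*
$$\Sigma_I=\zeta(q_0)\epsilon-J\big(\eta/\rho(q_0+\delta)\big)+o(\epsilon).$$
2. *Conditioning on the first two marks gives $H$ the mean (5), up to $O(1/N)$, for an affine function $\hat D$ with $\|\hat D-1/\rho\|_\infty\le C(\eta/\delta+\epsilon/\delta^2)$ on $I$.*
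3. *Suppose $\Sigma_I>0$. Let $\mathcal A(\tau)$ be a rotation-covariant event, possibly involving further Gaussian data. Suppose its probability is at least $e^{-o(N)}$ given that $\tau$ is critical with the prescribed marks, uniformly in their windows. Then, with probability at least $e^{-o(N)}$, it holds at $e^{N\Sigma_I-o(N)}$ or more marked points, at mutual distances bounded below in terms of $\xi,\delta,\eta,\epsilon$.*

The proof is in Appendix B.

### The construction

We build a piecewise linear path $m_t$, $0\le t\le q$, from $0$ to $m$. It consists of levels with orthogonal increments. Let $U$ be its span. For $w\in U$ put $W(t)=w\cdot m_t$, so that $W(0)=0$ and $|w|^2=\int_0^qW'^2$.

*First half.* Take $n$ large, after all other parameters, and put $\delta'=q/(2n)$. Start from a fixed unit vector $u_1$ and set $m_{i\delta'}=\sqrt{\delta'}\,(u_1+\dots+u_i)$. For $i<n$, let $u_{i+1}$ be the normalized projection of $\nabla H(m_{i\delta'})$ orthogonal to $u_1,\dots,u_i$.

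This projection is also that of $\nabla H(m_{i\delta'})-\nabla H(m_{(i-1)\delta'})$. It is therefore a Gaussian vector independent of the earlier steps. Its squared norm concentrates at $\delta'\bar\rho_i^2$, where $\bar\rho_i^2$ is the average of $\xi''$ over the $i$-th interval.

*Second half.* Let
$$k=\lceil\eta^{-9/20}\rceil,\qquad\delta=\frac q{2k},\qquad q_j=\frac q2+j\delta,\qquad I_j=[q_{j-1},q_j],\qquad\Lambda=|\log\eta|.$$
The increment $\tau_j$ over $I_j$ is a marked point orthogonal to the span $U_{j-1}$ of the earlier path. Its parameters are
$$\eta_j=\eta^{4/3},\quad\epsilon_j=\frac{\eta^2\Lambda}{\delta(k-j+1)}\quad(j<k),\qquad\eta_k=\eta,\quad\epsilon_k=\epsilon-\sum_{j<k}\epsilon_j\sim\epsilon .$$

The field $S$ will serve to adjust the gradient within $U$. We shall choose vectors $g_j\in U_{j-1}$ with
$$|g_j|^2\le\frac{C\eta^2\delta}{k-j+1}.\tag{8}$$
Write $\bar m=m_{q_{j-1}}$, and let $b\in U_{j-1}$ solve
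$$\xi'''\,b+\big(\xi''''-\xi'''^2/\xi''\big)(b\cdot\bar m)\bar m=g_j,$$
with derivatives evaluated at $q_{j-1}$. The bracket is nonnegative by (F), so $|b|\le C|g_j|$. For $v\perp U_{j-1}$ define
$$\tilde S(v)=\tfrac12\nabla^3H(\bar m)[b,v,v]-\tfrac12\kappa_j\nabla^2H(\bar m)[v,v],\qquad\kappa_j=\frac{\xi'''(q_{j-1})}{\xi''(q_{j-1})}\,b\cdot\bar m .$$
Then $N\operatorname{Cov}(\tilde S(v),H(y))=\frac12(y\cdot v)^2p_j(y)$, where
$$p_j(y)=\xi'''(y\cdot\bar m)\,(y\cdot b)-\kappa_j\,\xi''(y\cdot\bar m).$$
On $\bar m+U_{j-1}^\perp$ we have $p_j=0$ and $\nabla p_j=g_j$. Hence $\tilde S$ is independent of $K$ and has covariance $(b\cdot g_j)(v\cdot v')^2/2N$.

Let $S$ be its normalization, and take $\sigma_j=b\cdot g_j/\delta^2$. The third mark then says $\tilde S(\tau_j)=b\cdot g_j$. If $g_j=0$ we omit this mark. Since $\delta\asymp\eta^{9/20}$, every level satisfies the hypotheses of Lemma 6. Moreover $\Sigma_{I_j}>0$ for all $j$, and $\Sigma_{I_k}=(\Gamma+o(1))\eta^{3/2}$.

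*Reduction to one conditional law.* The fields $K$ and $S$ at a level are of order at least two in the directions orthogonal to the earlier path. All earlier conditions are of order at most one in those directions. So each level is independent of what precedes it.

Let $\mathbb P_*$ be the Gaussian law of $H$ given all the conditions along one path, with typical norms in the first half. It suffices to show that, for large $n$, (7) holds with $\mathbb P_*$-probability tending to one.

Indeed, apply Lemma 6(3) for $j=k,k-1,\dots,1$. At $j=k$ the event $\mathcal A$ is (7). At earlier levels it is the existence of a continuation that ends with the required number of points. This proves the proposition with probability $e^{-o(N)}$. By Gaussian isoperimetry, with high probability the tensors $G_p$ lie within distance $o(\sqrt N)$ of tensors for which the conclusion holds. Such a change moves $H$ by $o(1)$ in $C^2$, which only enlarges $\theta$ slightly.

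### Energy and gradient

Under $\mathbb P_*$ the restriction of $H$ to $U$ converges in $C^2$ to its mean $h$, the sum of the contributions of the levels. Let $\hat D$ be $1/\rho$ on $[0,q/2]$ and the function of Lemma 6(2) on each $I_j$. Define
$$h_0(y)=\int_0^q\hat D\,\xi''(Y)Y'^2\,dt,\qquad h_j(y)=\Big(\frac{y\cdot\tau_j}\delta\Big)^2p_j(y).$$
Then $h=h_0+\sum_{j\geq1}h_j$, except that the part of $h_0$ over $[0,q/2]$ is replaced by
$$\sum_{i<n}\frac1{\bar\rho_i}\int_{(i-1)\delta'}^{i\delta'}\xi''(Y)\,Y'(t)\,Y'(t+\delta')\,dt .$$

At $y=m$ we have $Y(t)=t$. Also $|W(t+\delta')-W(t)|\le\sqrt{\delta'}\,|w|$ on the first half. The replacement therefore changes the value and the gradient at $m$ by $O(n^{-1/2})$. Using $2W'(t)W'(t+\delta')\le W'(t)^2+W'(t+\delta')^2$, it changes the Hessian form by at most
$$-\rho(q/2)\,(w\cdot u_n)^2+O(n^{-1/2})|w|^2 .\tag{9}$$

Put $e=\hat D-1/\rho$. The first two marks at level $j$ say
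$$\int_{I_j}e\,\xi''=-\epsilon_j,\qquad\int_{I_j}e\,\big((t-q_{j-1})\xi'''+2\xi''\big)=\delta\eta_j.\tag{10}$$
Thus $h_0(m)=E_*(q)-\epsilon$, while $h_j(m)=0$. Further,
$$\nabla h_0(m)\cdot w=\int_0^q\hat D(\xi'''W+2\xi''W')=2\rho(q)W(q)+\sum_j\Big[\eta_j\,w\cdot\tau_j+W(q_{j-1})\int_{I_j}e\,\xi'''\Big].$$
By (10) and Lemma 6(2), $\int_{I_j}e\,\xi'''=O(\epsilon_j+\delta\eta_j)$, and these terms sum to $o(\eta)$. Hence
$$(2\rho(q)+\eta)m-\nabla h_0(m)=\alpha_0m_{q/2}+\sum_{1\le i<k}\alpha_i\tau_i,\qquad|\alpha_i|\le2\eta .$$

We spread each term of this discrepancy evenly over the later levels:
$$g_j=\frac{\alpha_0}k\,m_{q/2}+\sum_{1\le i<j}\frac{\alpha_i}{k-i}\,\tau_i .$$
These vectors satisfy (8). As $\nabla h_j(m)=g_j$, the gradient within $U$ is now correct.

The component of $\nabla H(m)$ orthogonal to $U$ is the sum of its increments along the path. All of them are conditioned to vanish except the last one in the first half, which has norm $O(n^{-1/2})$. This proves the first line of (7).

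### The Hessian

Write $\rho_q=\rho(q)$. On $U^\perp$ the Hessian is a GOE matrix with edge $2\rho_q$, independent of the other blocks. The projection of $\nabla^2H(m)w$ on $U^\perp$ has independent centered coordinates of variance $\mathcal C(w)/N$. Gaussian regression on the vanishing increments gives
$$\mathcal C(w)=\rho_q^2|w|^2+\xi'''(q)W(q)^2-\sum_I\frac{(\int_I\rho Z)^2}{\int_I\rho^2},\qquad Z=\rho W'+2\rho'W.$$
The sum runs over all intervals of the path except the last one in the first half. Each term equals $\int_IZ^2-V_I$, where $V_I=\min_c\int_I(Z-c\rho)^2$.

The Stieltjes transform of the semicircle is at most $1/\rho_q$ beyond its edge. By taking a Schur complement, the second line of (7) follows once we show that
$$\mathcal Q(w)=2\rho_q|w|^2+\big(4\rho'(q)+c_0\sqrt\eta\big)W(q)^2-\nabla^2h(m)[w,w]-\mathcal C(w)/\rho_q$$
is at least $-O(n^{-1/2})|w|^2$.

In the first half the $V_I$ sum to $O(n^{-2})|w|^2$. The omitted interval costs at most $\rho(q/2)^2(w\cdot u_n)^2/\rho_q+O(n^{-1/2})|w|^2$, and (9) pays for it. From now on we drop terms of size $O(n^{-1/2})|w|^2$.

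The Hessian form of $h_0$ is $\int\hat D(\xi''''W^2+4\xi'''WW'+2\xi''W'^2)$. With $1/\rho$ in place of $\hat D$, an integration by parts turns it into
$$2\rho'(q)W(q)^2+\int_0^q\big(2W'Z+2\rho'^2W^2/\rho\big).$$
Since $\xi'''(q)/\rho_q=2\rho'(q)$, the terms $\rho'(q)W(q)^2$ in $\mathcal Q$ cancel exactly. Put $d=\rho_q-\rho$. A second integration by parts, using $d(q)=W(0)=0$, gives
$$\int_0^q\Big[\frac{(\rho_qW'-Z)^2}{\rho_q}-\frac{2\rho'^2W^2}\rho\Big]=\frac1{\rho_q}\int_0^q\Big[d^2W'^2+2d\Big(\rho''-\frac{\rho'^2}\rho\Big)W^2\Big].$$
The last term is nonnegative by (F). Therefore
$$\mathcal Q(w)\ge c_0\sqrt\eta\,W(q)^2+\frac1{\rho_q}\Big(\int_0^qd^2W'^2-\sum_jV_{I_j}\Big)-\mathcal E,\tag{11}$$
where $\mathcal E$ is the contribution of $e$ and of $h_1,\dots,h_k$ to the Hessian form.

Let $w_j=w\cdot\tau_j/\sqrt\delta$, let $w_0$ be the projection of $w$ on the span of the first half, and set
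$$\|w\|_*^2=|w_0|^2+\delta^2\sum_{j=1}^k(k-j+1)^2w_j^2 .$$
Then $|w|\le\|w\|_*/\delta$. By Cauchy–Schwarz, $W(t)^2\le C\|w\|_*^2/(q-t+\delta)$, and so $\int W^2\le C\Lambda\|w\|_*^2$.

On $I_j$, with midpoint $\bar t$, the derivative $W'$ is constant. Expanding $Z/\rho=W'+2\rho'W/\rho$ about $\bar t$ gives
$$V_{I_j}\le\tfrac13\rho'(\bar t)^2\delta^2w_j^2+C\delta^3w_j^2+C\delta\int_{I_j}W^2 .$$
On the other hand,
$$\int_{I_j}d^2W'^2\ge\big(d(q_j)^2+\tfrac13\rho'(\bar t)^2\delta^2-C\delta^3\big)w_j^2 .$$
The terms with the factor $\frac13$ cancel. Since $d(q_j)\ge c\delta(k-j)$, what remains controls every term of $\|w\|_*^2$ except the one with $j=k$, up to an error $C\delta\Lambda\|w\|_*^2$.

For that last term, note that $\delta^2w_k^2\le2\delta W(q)^2+2\delta W(q-\delta)^2$, and $\delta W(q-\delta)^2$ is bounded by a constant times the other terms. The first two terms of (11) are therefore at least
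$$\big(c\sqrt\eta/\delta-C\delta\Lambda\big)\|w\|_*^2 .$$

It remains to bound $\mathcal E$. By (10), $\int2e\,\xi''W'^2\le0$. The other terms containing $e$ are at most $C(\eta/\delta)\int(W^2+|WW'|)$. Also
$$\nabla^2h_j(m)[w,w]=4\delta^{-1/2}w_j\,(g_j\cdot w)+O(|g_j|)\,|w|^2,$$
and by (8) these sum to $O(\eta\Lambda)|w|^2$. Thus $\mathcal E\le C\eta\Lambda\delta^{-2}\|w\|_*^2$.

The positive term in (11) has order $\eta^{1/20}$, and the errors have orders $\eta^{1/10}\Lambda$ and $\eta^{9/20}\Lambda$. So the right side of (11) is nonnegative for small $\eta$. This proves Proposition 5. ∎

### Proof of the theorems

Theorem 2(1) is Proposition 4. For Theorem 2(2), take $\theta$ much smaller than $\eta^2$ and $\eta r_0$ in Proposition 5. By (7), the spherical Hessian at each point is at most $-(\eta-O(\theta))$. On $\mathcal G$, Newton's method gives an exact local maximum within distance $O(\theta/\eta)$, and these maxima are distinct.

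For Theorem 1, the Hessian of $\beta f$ is
$$(2\rho+\eta)I-\nabla^2H+(4\rho'+2\eta')\,mm^{\mathsf T}.$$
At $q_{EA}$ we have $(1-q)\rho=1$ and $\lambda'=(1-x)\rho>0$. Just above $q_{EA}$ it follows that $2\eta'\ge c_0\sqrt\eta$ for some $c_0>0$. So (7) makes this Hessian at least $\eta-\theta$. Newton's method in the ball now gives distinct nondegenerate minima of the TAP free energy. Propositions 4 and 5 thus both apply to TAP solutions.

It remains to change variables. By (1),
$$\beta(f-f_{eq})=\epsilon+\frac12\int_{q_{EA}}^q\eta(t)\,dt .$$
As $q\downarrow q_{EA}$, equations (1) and (2) give
$$\frac12\int_{q_{EA}}^q\eta\sim\frac{\lambda^3}{6(1-x)},\qquad J(\eta/\rho)\sim\frac23\lambda^3,\qquad\Delta\sim\frac{\lambda^2}{2(1-x)} .$$
Therefore
$$\zeta(q)\epsilon-J=\beta x(f-f_{eq})-\frac{4-3x}{6(1-x)}\lambda^3+o(\lambda^3)=(xa-A+o(1))\Delta^{3/2}.$$
The upper bound increases with $\epsilon$, so it also excludes all smaller values of $f$. This gives the statement about $f_0$. ∎

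## 5. Discussion

In the level-crossing argument of [1], a line $f_0-f_{eq}=b(s-s_{eq})^2$ gives a free-energy gain of order $\delta T^2$, and hence a contribution to the specific heat. For the line of Theorem 1, the same argument gives no gain on heating and a gain of order $|\delta T|^3$ on cooling. An entropic zero-complexity line can therefore exist in a model without chaos. In the argument of [1] it is the curvature at equilibrium that matters, and here the curvature is infinite.

Rizzo and Yoshino suspected that the states on such lines would not be marginal. The states constructed here approach the line and are strictly stable. Their gap is at least $(2+o(1))(1-x)\Delta/(1-q_{EA})$.

The amplitude $A$ has two sources. The term $\lambda^3/6(1-x)$ is the free energy lost by moving the self-overlap away from $q_{EA}$. The term $\frac23\lambda^3$ comes from the determinant of a gapped Hessian, and it is invisible in the thermodynamics.

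The upper bound of Proposition 4 holds everywhere, but we have matched it only to leading order at the band edge. We have not constructed solutions that violate Plefka's condition. We have not treated saddles of extensive index, mixtures outside (F), or Ising spins. It would be interesting to know whether the exponent $3/2$ survives in the Sherrington–Kirkpatrick model, whose states are marginal but which is expected to be chaotic.

## Appendix A

We prove Lemma 3. Parametrize the tuples by choosing $y_k$, then $y_{k-1}$, and so on, and apply the Kac–Rice formula [18] to the whole system. Up to factors $e^{o(N)}$, the volume density of tuples with Gram matrix $Q$ is $(2\pi e/N)^{kN/2}(\det Q)^{N/2}$.

Let $U$ be their span. In each direction orthogonal to $U$, the $k$ gradients have covariance $\xi'(Q)/N$ and are independent of $H|_U$. Their density at zero is $(2\pi/N)^{-kN/2}\det\xi'(Q)^{-N/2}$, again up to $e^{o(N)}$. This gives the first two terms of $\Psi$.

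The $j$-th equation involves only $y_j,\dots,y_k$, so the Jacobian is block triangular. Its $j$-th diagonal block is $\nabla^2H(y_j)-\mu_j$ on the tangent space, plus a bounded rank-one term for a TAP solution. The compression of $\nabla^2H(y_j)$ to $U^\perp$ is a GOE matrix with edge $2\rho(Q_{jj})$, independent of the conditioning. Its spectral measure concentrates at speed $N^2$ [19].

Truncate the logarithm from below and use interlacing. On $\mathcal G$ the absolute determinant of the block is then at most $e^{N(\Phi_{Q_{jj}}(\mu_j)+\theta)}$, outside an event of probability $e^{-cN^2}$. On that event it is still at most $C^N$. The same concentration shows that a maximum with $\mu_j<2\rho(Q_{jj})-\theta$ has probability at most $e^{-cN^2}$.

Finally, let $\mathsf Z$ be the vector of equations within $U$. Its density $p$ is bounded by a power of $N$. Exponential tilting only shifts a Gaussian density, so
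$$p(\mathsf z)\,\mathbb P(\ell\ge\ell_0\mid\mathsf Z=\mathsf z)\le e^{-N\ell_0}\,\mathbb Ee^{N\ell}\,\sup p .$$
On $\mathcal G$ all the variables lie in a compact set. Partition it into small cells and sum over them. ∎

## Appendix B

We prove Lemma 6. All the formulas of Section 3 are applied to $K$, with mixture $\psi(r)=\sum_{p\ge2}c_pr^p$. Both $c_2$ and $c_3$ are of order one. Write $E$ and $\mu$ for the first two marks.

**A reference function.** For $0<r<\delta$ put $t=r/\delta$. Define a positive affine function $D$ by requiring that $D(0)D(u)$ be the secant of $u/\psi'(u)$ through $u=r$ and $u=\delta$. Its slope is $-\bar\zeta$, with $\bar\zeta=\zeta(q_0)+O(\delta)$. The function
$$\omega(u)=\int_0^u(\psi''-D^{-2})=\psi'(u)-\frac u{D(0)D(u)}$$
vanishes at $0$, $r$ and $\delta$. So $X=1$ on each of $[0,r]$, $[r,\delta]$ and $[0,\delta]$.

Its third derivative is bounded, so $|\omega(u)|\le Cu|u-r|(\delta-u)$. Moreover $D\sqrt{\psi''}=1+O(\delta^2)$ on $[0,\delta]$, and it equals $1+O(r\delta)$ at $u=r$. For $u\in\{r,\delta\}$ put
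$$\Omega(u)=\int_0^uD\psi''-P_{[0,u]}=\frac{\bar\zeta}2\int_0^u\omega .$$
The bound on $\omega$ gives $|\Omega(r)|\le C\delta^4t^3$, $\ |\Omega(\delta)|\le C\delta^4$ and $|\Omega(\delta)-\Omega(r)|\le C\delta^4(1-t)^3$. Hence
$$\Big|\Omega(r)-\frac{\psi(r)}{\psi(\delta)}\Omega(\delta)\Big|\le C\delta^4t^2(1-t).\tag{12}$$

**One point.** Let $\ell^0_\tau=\ell_{[0,\delta],D}$ on the segment from $0$ to $\tau$. At overlap $u$ with $\tau$, its covariance function (5) is
$$M^0(u)=\bar\zeta\psi(u)+D(\delta)\,u\psi'(u)/\delta .$$
Since $X=1$ and $P_{[0,\delta]}=\int_I\rho+O(\delta^5)$, we have
$$M^0(\delta)=\int_I\rho+\Omega(\delta)+O(\delta^5),\qquad(M^0)'(\delta)=\frac1{D(\delta)}+D(\delta)\psi''(\delta)=2\rho(q_0+\delta)+O(\delta^4).$$

The conditional mean $M$ of $K$ is the combination of $\psi$ and $u\psi'$ with $M(\delta)=E$ and $M'(\delta)=\mu$. It is the covariance function of $\ell_{[0,\delta],\hat D}$ for a unique affine $\hat D$. Write $\ell_{[0,\delta],\hat D}=\ell^0_\tau+\chi_\tau$ and $\phi=M-M^0$.

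Put $\bar p=\delta\psi'(\delta)/\psi(\delta)=2+O(\delta)$ and $\pi(u)=(u\psi'-\bar p\psi)/n_\delta$, where $n_\delta=\sum_pc_p\delta^p(p-\bar p)^2\asymp\delta^3$. Then $\pi(\delta)=0$, $\delta\pi'(\delta)=1$, and $\pi(r)=-t^2(1-t)(1+O(\delta))$. We obtain
$$\phi=\phi(\delta)\frac\psi{\psi(\delta)}+b\,\pi,\qquad\phi(\delta)=-\epsilon-\Omega(\delta)+O(\delta^5),\qquad b=\delta\eta+\bar p\epsilon+O(\delta^4)\ge\frac{\delta\eta}2.\tag{13}$$
Reading off the coefficients of $\psi$ and $u\psi'$ gives $\|\hat D-D\|_\infty\le C(\eta/\delta+\epsilon/\delta^2)$. Since $\delta^2\ll\eta/\delta$, this proves part 2.

Let $\kappa(r)=N\operatorname{Cov}(\chi_\tau,\chi_{\tau'})$ for $\tau\cdot\tau'=r$. It is a polynomial in $t$ with nonnegative coefficients and no terms of degree below two. So $\kappa(r)\le t^2\kappa(\delta)$, and
$$\kappa(\delta)=\frac{\phi(\delta)^2}{\psi(\delta)}+\frac{b^2}{n_\delta}\le\frac{C(\epsilon+\delta\eta)^2}{\delta^3}=o(\epsilon).$$

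Since $\mu$ lies above the spectral edge, the one-point Kac–Rice formula has determinant factor $e^{N\Phi(\mu)+o(N)}$. The Gaussian density of the first two marks has exponent $-\ell^0_\tau+\frac N2\operatorname{Var}\ell^0_\tau-\frac12\kappa(\delta)$. By (6),
$$\Sigma_I=\bar\zeta\,(P_{[0,\delta]}-E)+B_\delta-\tfrac12\kappa(\delta)-\sigma,\tag{14}$$
where $B_\delta=-J(\eta/\rho(q_0+\delta))+O(\delta^2\eta+\delta^6)$. The hypotheses give $\delta^5+\delta^2\eta=o(\epsilon)$, which proves part 1.

**Typical points.** Condition on $\tau$ being marked, and consider $K$ on the sphere $\{y:|y|^2=y\cdot\tau=r\}$. The sphere has squared radius $r(\delta-r)/\delta$, and the mean of $K$ on it is $M(r)$. The increments of $K$ have variance at most
$$N^{-1}\big(\psi'(r)-\psi'(r)^2/\psi'(\delta)\big)\,|y-y'|^2 .$$
By the Sudakov–Fernique inequality and the three identities $X=1$, the expected maximum is at most
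$$M(r)+\frac{r(\delta-r)}{\delta D(r)}=\phi(r)+\int_0^rD\psi''=\phi(r)+\Omega(r)+P_{[0,r]}.\tag{15}$$

Call a marked point *typical* if three conditions hold:

- $\mathcal G$ holds for $K$;
- the spherical Hessian at the point is at most $-\eta/2$;
- for every $r$, the maximum just considered exceeds (15) by at most $\theta$.

Each condition fails with exponentially small conditional probability. For the third, use Gaussian concentration on a grid of values of $r$. So the atypical marked points have mean number at most $e^{N(\Sigma_I-c)}$, for some $c>0$. A typical point is separated from all other critical points by a distance independent of $N$.

**Two points.** We count pairs of marked points $(\tau,\tau')$ with $\tau$ typical and overlap $r\ge0$. The cubic term of $\psi$ makes the equations in Lemma 3 nondegenerate. Separation excludes $r$ near $\delta$. For $r$ near $0$, apply Lemma 3 with $\ell^0_\tau+\chi_\tau+\ell^0_{\tau'}+\chi_{\tau'}$. By continuity, the exponent is arbitrarily close to $2\Sigma_I$.

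For the other values of $r$, attach to the pair a maximizer $y$ of $K$ on $\{y:|y|^2=y\cdot\tau=y\cdot\tau'=r\}$. Let $\ell^0$ be the sum of (4) over the three levels $0\to y$, $y\to\tau$ and $y\to\tau'$. As in Proposition 4,
$$\ell^0=\bar\zeta\,(2E-K(y))+2D(\delta)\mu+D(r)\mu_y .$$

By (5), $\ell^0$ and $\ell^0_\tau$ have the same covariance with $K$ along the ray through $\tau$. They therefore have the same covariance with $\chi_\tau$, and likewise for $\tau'$.

Apply Lemma 3 with $\ell^0+\chi_\tau+\chi_{\tau'}$. The independent marks of $S$ contribute $-2\sigma/(1+t^2)$. Using (6) on the three levels and subtracting twice (14), the exponent $\Sigma_3$ of the triples satisfies
$$\Sigma_3-2\Sigma_I\le\bar\zeta\big(K(y)-P_{[0,r]}\big)+C(r\delta)^3+\kappa(r)+2\sigma t^2 .$$
Typicality bounds the first term by $\bar\zeta(\phi(r)+\Omega(r)+\theta)$. By (12) and (13),
$$\phi(r)+\Omega(r)\le-(\epsilon-C\delta^5)\frac{\psi(r)}{\psi(\delta)}-\Big(\frac{\delta\eta}3-C\delta^4\Big)t^2(1-t)\le-\frac{\epsilon\,t^2}2 .$$
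The other terms are $o(\epsilon)t^2$. Hence $\Sigma_3\le2\Sigma_I+C\theta$, and the expected number of pairs is at most $e^{N(2\Sigma_I+C\theta)}$.

**Conclusion.** Let $\mathcal M$ count the typical points at which $\mathcal A$ holds and which have nonnegative overlap with at most $e^{N(\Sigma_I+2C\theta)}$ marked points. By the pair bound and Markov's inequality, the last condition removes an exponentially small fraction of the first moment.

Given the marks, the determinant is at least $e^{N(\Phi(\mu)-\theta')}$ except with exponentially small probability, for every $\theta'>0$. The hypothesis on $\mathcal A$ therefore gives $\mathbb E\mathcal M\ge e^{N\Sigma_I-o(N)}$.

At most $N+1$ vectors in $\mathbb R^N$ can have pairwise negative products. A greedy selection thus shows that always $\mathcal M\le(N+1)\big(e^{N(\Sigma_I+2C\theta)}+1\big)$. Since $\Sigma_I>0$,
$$\mathbb P\big(\mathcal M\ge\tfrac12\mathbb E\mathcal M\big)\ge e^{-2C\theta N-o(N)} .$$
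As $\theta$ is arbitrary, part 3 follows. ∎
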